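\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf How Much Dictatorship Does Approximate\\ Obvious Strategy-proofness Force in the Choice of Social Acts?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{pp} show that, with at least three outcomes, every unanimous and obviously strategy-proof rule for choosing social acts is dictatorial. We determine how much of this conclusion survives when obvious dominance may fail by an additive $\eps$, with utilities normalized to $[0,1]$. We do not assume strategy-proofness. Under unanimity, one fixed agent is always within $3\eps+O(\eps^{3/2})$ of her maximal utility, whatever the numbers of agents, states and outcomes. A construction with many states shows that neither the coefficient $3$ nor the exponent $3/2$ can be improved. For $\eps,\eta<1$, an anonymous rule that satisfies obvious dominance up to $\eps$ and unanimity up to $\eta$ exists if and only if $\eps\ge\max\{1/2,1-\eta\}$. We also compute the smallest feasible $\eps$ for every unanimous and strategy-proof rule.
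\end{abstract}

\noindent{\sc Keywords}: social acts; obvious strategy-proofness; approximate incentives; dictatorship; anonymity\\

\noindent{\sc JEL Classification}: D71; D81; D82

\newpage
\section{Introduction}
We work in the model of \cite{bahel}, in which a group selects an act, that is, an outcome for each of finitely many states of nature. There are at least three outcomes. Each agent maximizes subjective expected utility, and both her valuation and her belief are private. Bahel and Sprumont show that a unanimous and strategy-proof social choice function (SCF) can divide power by letting different agents decide in different states.

Obvious strategy-proofness (OSP), due to \cite{li}, asks for more. Whenever an agent moves in the mechanism, nothing that can follow a false answer may be better for her than anything that can follow truthful play. \cite{pp} prove that this requirement leaves no room for dividing power: a unanimous SCF with an OSP implementation is a dictatorship. Their theorem says that every other unanimous SCF violates obvious dominance, but it does not say by how much. If a small violation were enough to obtain an equitable rule, the theorem would matter little for design.

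We therefore normalize utilities to $[0,1]$ and call a mechanism $\eps$-OSP if the best case after a lie never exceeds the worst case under truthful play by more than $\eps$. The case $\eps=0$ is OSP, and $\eps=1$ is no restriction. For $\eps>0$ the implemented SCF need not be strategy-proof. The characterization of Bahel and Sprumont, on which the proof of Panda and Pramanik rests, is then unavailable. We obtain three results.

First, we find the tolerances at which power can be shared (Theorem \ref{T1}). Here we also relax unanimity, by allowing a loss of $\eta<1$ when all agents have the same preference. If $\eps<1/2$, one agent can enforce any given outcome in any given state. At $\eps=1/2$ this can fail, but as long as $\eps+\eta<1$ it fails for at most one outcome per state. For all remaining values of $\eps$ there is an anonymous SCF. In particular, an anonymous and unanimous SCF is not $\eps$-OSP implementable for any $\eps<1$.

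Second, we find how far from dictatorship a small tolerance can take us (Theorems \ref{T2} and \ref{T3}). Define the shortfall of an SCF as the least $\delta$ such that some fixed agent always obtains utility at least $1-\delta$. Let $\Delta(\eps)$ be the supremum of the shortfall over all unanimous, $\eps$-OSP implementable SCFs, with any numbers of agents, states and outcomes. For small $\eps$ we prove
\[
3\eps+\eps^{3/2}\;\le\;\Delta(\eps)\;\le\;3\eps+8\eps^{3/2}+O(\eps^2).
\]
Setting $\eps=0$ recovers the theorem of Panda and Pramanik. The lower bound comes from a four-step mechanism that compromises on an event which two agents both consider unlikely.

Third, we compute the smallest feasible $\eps$ for each unanimous and strategy-proof SCF (Theorem \ref{T4}). It equals $1$ unless one agent picks her most likely event from a fixed covering of the state space $\Omega$ and a single other agent decides in the remaining states. Among strategy-proof SCFs, exact dictatorship is forced precisely when $\eps<1/|\Omega|$. This is the only result for which we use the characterization of Bahel and Sprumont.

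Our analysis connects two lines of work. Additive relaxations of ordinary strategy-proofness are studied by \cite{schummer} and \cite{birrell}. The latter show that such a relaxation, together with randomization, offers a way around the theorem of \cite{gibbard} and \cite{satterthwaite}. In the literature on OSP, \cite{bade} characterize exact implementation for two alternatives and for single-peaked preferences, and \cite{ashlagi} and \cite{troyan} treat matching and assignment. Work on approximation, such as \cite{ferraioli} and \cite{ron}, keeps the incentive constraint exact and approximates the objective. \cite{morrill} weaken the incentive constraint in an ordinal way, by comparing worst cases with worst cases and best cases with best cases. We know of no earlier bounds on dictatorship under an additive relaxation of obvious dominance. The closest result is the exact one of \cite{pp}.

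Section \ref{TM} sets up the model and Section \ref{OSP} defines the relaxed incentive constraint. The results are stated and proved in Section \ref{TMR}. Section \ref{CN} closes with open questions.

\section{The Model}\label{TM}
The set of agents $N=\{1,\dots,n\}$, the set of states $\Omega$ and the set of outcomes $X$ are finite, with $n\ge2$, $|\Omega|\ge2$ and $|X|\ge3$. An act is an element $f$ of $X^\Omega$. We identify an outcome with the constant act that yields it.

A valuation is a function $v:X\to[0,1]$ that attains both $0$ and $1$. For a nonempty proper subset $Y$ of $X$, the valuation $\mathbf 1_Y$ equals $1$ on $Y$ and $0$ elsewhere. Given a valuation $v$ and a probability measure $p$ on $\Omega$, let
\[
E^v_p(f)=\sum_{\omega\in\Omega}p(\omega)\,v(f(\omega)).
\]
The pair $t=(v,p)$ is a \emph{type} if $E^v_p$ takes different values at different acts. In that case the belief $p$ is injective, meaning that different events have different probabilities. The set of types is $\D$. For a type $t=(v,p)$ we write $U_t=E^v_p$. We denote its best outcome, or \emph{top}, by $\tau(t)$, and the value of its second-best outcome by $\sigma(t)$. Profiles are denoted by $\theta=(\theta_1,\dots,\theta_n)$.

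\begin{defn}
An SCF is a map $\varphi:\D^n\to X^\Omega$. It is \emph{strategy-proof} if $U_{\theta_i}(\varphi(\theta))\ge U_{\theta_i}(\varphi(t,\theta_{-i}))$ for all $i$, $\theta$ and $t$. It is \emph{anonymous} if it is invariant under permutations of the agents.
\end{defn}

\begin{defn}
An SCF $\varphi$ is \emph{unanimous} if $\varphi(\theta)=x$ whenever all agents have top $x$. It is \emph{$\eta$-unanimous} if $U_t(\varphi(t,\dots,t))\ge1-\eta$ for all $t\in\D$.
\end{defn}

Unanimity implies $0$-unanimity. We measure the power of an agent in two ways.

\begin{defn}
Agent $i$ can \emph{enforce} outcome $x$ in state $\omega$ if there is $t\in\D$ such that $\varphi(t,\theta_{-i})(\omega)=x$ for all $\theta_{-i}$.
\end{defn}

\begin{defn}
The \emph{shortfall} of $\varphi$ is
\[
\delta(\varphi)=\min_{i\in N}\ \sup_{\theta\in\D^n}\big(1-U_{\theta_i}(\varphi(\theta))\big).
\]
The SCF is \emph{dictatorial} if $\delta(\varphi)=0$, that is, if it always selects the top of one fixed agent in every state.
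\end{defn}

The following characterization is needed only for Theorem \ref{T4}.

\bigskip
\noindent\textbf{Theorem (Bahel and Sprumont (2020)).}
An SCF is unanimous and strategy-proof if and only if it has the following form. Each state is assigned to an agent, whose top is selected in that state. The assignment is made separately on the blocks of a fixed partition of $\Omega$, and each block $\Omega'$ uses a rule of one of three kinds.
\begin{itemize}
\item \emph{Constant.} The assignment does not depend on the profile.
\item \emph{$(i,j)$-dictatorial.} There is a family of pairwise non-nested subsets of $\Omega'$ with union $\Omega'$ and empty intersection. Agent $i$ receives the member she finds most likely, and agent $j\ne i$ receives the rest of $\Omega'$.
\item \emph{$(i,j)$-consensual.} The block is divided into two nonempty default events, one for $i$ and one for $j\neq i$. The two agents exchange them if and only if each finds the other's event more likely than her own.
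\end{itemize}

\section{Approximate Obvious Strategy-Proofness}\label{OSP}
We use the same class of mechanisms as \cite{troyan} and \cite{pp}.

\begin{defn}
A \emph{mechanism} is a rooted tree with the following data.
\begin{itemize}
\item[1.] Each node $h$ carries a set of profiles $\D(h)=\prod_{i}\D_i(h)$. The root carries $\D^n$.
\item[2.] Each internal node $h$ belongs to an agent $i$. As $h'$ ranges over the children of $h$, the sets $\D_i(h')$ partition $\D_i(h)$ into at least two nonempty sets, and $\D_j(h')=\D_j(h)$ for $j\ne i$.
\item[3.] Each leaf is labelled with an act, and the path of every profile reaches a leaf after finitely many steps.
\end{itemize}
The mechanism \emph{implements} the SCF that maps each profile to the label of its leaf. The agent at the root is the \emph{first mover}.
\end{defn}

Nodes with a single child can be contracted, so excluding them loses nothing. When we describe a mechanism in words, a question with only one possible answer is understood to be skipped.

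\begin{defn}
A mechanism implementing $\varphi$ is \emph{$\eps$-OSP} if, for every node $h$ of every agent $i$, and all $\theta,\theta'\in\D(h)$ that continue to different children of $h$,
\[
U_{\theta_i}(\varphi(\theta))\ge U_{\theta_i}(\varphi(\theta'))-\eps .
\]
An SCF is \emph{$\eps$-OSP implementable} if some $\eps$-OSP mechanism implements it. The \emph{obvious regret} $e(\varphi)$ is the infimum of the $\eps\geq 0$ for which this holds.
\end{defn}

Asking the agents for their types one at a time shows that $e(\varphi)\le1$ for every SCF. The theorem of \cite{pp} states that a unanimous, $0$-OSP implementable SCF has $\delta(\varphi)=0$.

\section{The Main Results}\label{TMR}
We start with three lemmas. The first is a variant of Lemma 1 of \cite{pp}. It allows us to work with valuations and beliefs that have ties.

\begin{lemma}\label{L1}
Let $v$ be a valuation with $v(a)=1$, let $p$ be a probability measure, and let $\gamma>0$. There is a type $t$ with top $a$ such that $|U_t(f)-E^v_p(f)|\le\gamma$ for all acts $f$. If $p$ is injective, $t$ can be chosen with belief $p$.
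\end{lemma}

\begin{proof}
Injective measures are dense, so we may assume that $p$ is injective. Fix $z$ with $v(z)=0$. Keep the values of $a$ and $z$, and treat the other values as variables in $(0,1)$. For acts $f\ne g$, the difference of expected utilities is
\[
\sum_{x\ne z}v(x)\big(p(f=x)-p(g=x)\big).
\]
The events $\{f=x\}$ and $\{g=x\}$ differ for some $x\ne z$, so this affine function of the variables is not identically zero. Finitely many such functions are simultaneously nonzero on a dense set.
\end{proof}

We call such a type a \emph{$\gamma$-approximation} of $(v,p)$.

Write $[t,w]$ for the profile in which agent $1$ has type $t$ and everyone else has type $w$. Let $T,W\subseteq\D$. A \emph{split of the first side} of $(T,W)$ is a partition of $T$ into two nonempty parts such that
\[
U_t(\varphi[t,w])\ge U_t(\varphi[t',w'])-\eps
\]
whenever $t,t'$ lie in different parts and $w,w'\in W$. A \emph{split of the second side} is a partition of $W$ into two nonempty parts such that $U_w(\varphi[t,w])\ge U_w(\varphi[t',w'])-\eps$ whenever $w,w'$ lie in different parts and $t,t'\in T$.

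The next lemma records, with a tolerance, two standard consequences of looking at the first node where paths separate; see \cite{li}, \cite{ashlagi} and Claim 3 of \cite{pp}.

\begin{lemma}\label{L2}
Let $\varphi$ be $\eps$-OSP implementable.
\begin{itemize}
\item[(a)] For any profiles $\theta\ne\theta'$ there is an agent $i$ with $\theta_i\ne\theta_i'$ such that
\[
U_{\theta_i}(\varphi(\theta))\ge U_{\theta_i}(\varphi(\theta'))-\eps
\quad\text{and}\quad
U_{\theta'_i}(\varphi(\theta'))\ge U_{\theta'_i}(\varphi(\theta))-\eps .
\]
\item[(b)] If $\varphi[t,w]$ is not constant on $T\times W$, then some side of $(T,W)$ has a split.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take the agent at the node where the two paths separate. If they never separate, the acts coincide and any agent with $\theta_i\neq\theta'_i$ will do. For (b), take the last node common to the paths of all profiles $[t,w]$ with $(t,w)\in T\times W$. The child that is reached depends only on $t$ if the node belongs to agent $1$, and only on $w$ otherwise. Separate the types that lead to one of the reached children from the rest.
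\end{proof}

When $\theta=\theta'$, the inequalities in (a) hold trivially for every agent. We will not mention this case again.

\begin{lemma}\label{L3}
Let $\varphi$ be implemented by an $\eps$-OSP mechanism with first mover $1$. There is a partition of $\D$ into at least two sets, called cells, with the following properties.
\begin{itemize}
\item[(a)] If $\theta_1$ and $\theta'_1$ lie in different cells, then $U_{\theta_1}(\varphi(\theta))\ge U_{\theta_1}(\varphi(\theta'))-\eps$ for all $\theta_{-1}$ and $\theta'_{-1}$.
\item[(b)] For each cell $C$, either $\varphi$ is constant on $C\times\D^{n-1}$, or the second side of $(C,\D)$ has a split.
\end{itemize}
\end{lemma}

\begin{proof}
For each type of agent $1$, follow her answers from the root up to the first node $h$ that is a leaf or belongs to another agent. The cells are the resulting sets $\D_1(h)$. Types in different cells are separated at a node of agent $1$ before anyone else has moved, which gives (a). If $C=\D_1(h)$, then $\D(h)=C\times\D^{n-1}$. Either $h$ is a leaf, or the move made at $h$ yields a split of the second side. This gives (b).
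\end{proof}

Our first theorem describes who holds power for every pair of tolerances.

\begin{theorem}\label{T1}
Let $\eps,\eta\in[0,1)$. In (i) and (ii), let $\varphi$ be an $\eta$-unanimous SCF implemented by an $\eps$-OSP mechanism.
\begin{itemize}
\item[(i)] If $\eps<1/2$, then in each state the first mover can enforce every outcome.
\item[(ii)] If $\eps+\eta<1$, then in each state the first mover can enforce all outcomes but at most one.
\item[(iii)] There is a unanimous, $\frac12$-OSP implementable SCF with an outcome that no agent can enforce in any state.
\item[(iv)] An anonymous, $\eta$-unanimous and $\eps$-OSP implementable SCF exists if and only if $\eps\ge\max\{1/2,1-\eta\}$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (i) and (ii) together. By Lemma \ref{L1}, any given act has utility close to $0$ for some type. Since $\eta<1$, the SCF is not constant, so there is a first mover. Let it be agent $1$. Fix a state $\omega$, and write $F(\theta)=\varphi(\theta)(\omega)$.

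If $\eps<1/2$, put $s=1/2$. Otherwise choose $s$ with $\eps<s<1-\eta$. Choose $\gamma>0$ such that $\eps+2\gamma<s$ and $\eta+\gamma<1$, and in the second case also $s<1-\eta-\gamma$. For distinct outcomes $x$ and $y$, let
\[
v_x=\mathbf 1_{\{x\}},\qquad v_{xy}=\mathbf 1_{\{x\}}+s\,\mathbf 1_{\{y\}}.
\]
Pair these valuations with the point mass at $\omega$, and let $t_x$ and $t_{xy}$ be $\gamma$-approximations with top $x$. We call them \emph{test types}. We say that $t_x$ \emph{approves} $x$, and that $t_{xy}$ approves $x$ and $y$.

If the test type $t$ comes from the valuation $v$, then
\begin{equation}\label{E1}
U_t(f)\ge U_t(g)-\eps\quad\Longrightarrow\quad v(f(\omega))>v(g(\omega))-s .
\end{equation}
In particular, in this situation, \emph{if $t$ approves $g(\omega)$, then $t$ approves $f(\omega)$}. We use splits and Lemmas \ref{L2} and \ref{L3} in this form. When $s=1/2$, the valuation takes values in $\{0,1/2,1\}$, and \eqref{E1} even gives $v(f(\omega))\ge v(g(\omega))$.

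Next,
\begin{equation}\label{E2}
F[t_x,t_x]=F[t_{xy},t_{xy}]=x .
\end{equation}
For $t_x$ this follows from $\eta$-unanimity and $\eta+\gamma<1$. For $t_{xy}$ it follows from $s<1-\eta-\gamma$ when $\eps\ge1/2$. When $\eps<1/2$, it follows from \eqref{E1} and Lemma \ref{L2}(a), applied to the two profiles in \eqref{E2}.

Call a test type $t$ \emph{secure} if it approves $F(t,\theta_{-1})$ for all $\theta_{-1}\in\D^{n-1}$. If agent $1$ can enforce $x$ in $\omega$, then by Lemma \ref{L2}(a) every test type that approves $x$ is secure. Hence she can enforce $x$ if and only if $t_x$ is secure. Let $Z$ be the set of outcomes that she cannot enforce in $\omega$. We proceed by a series of claims. In the first three, we suppose that $Z$ contains two distinct outcomes $a$ and $b$.

\begin{claim}\label{C1}
There are a cell $C$ and an outcome $c\notin\{a,b\}$ such that $C$ contains the set $S=\{t_a,t_b,t_{ab},t_{ac},t_{bc}\}$, and $t_{ac}$ and $t_{bc}$ are secure.
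\end{claim}

\begin{proof}
For $x\in Z$, let $C_x$ be the cell of $t_x$. Since $t_x$ is not secure, Lemma \ref{L3}(a) shows that $F(\theta)=x$ only if $\theta_1\in C_x$. By \eqref{E2}, $C_x$ contains every test type with top $x$.

Suppose that $C_a\ne C_b$. Then $t_{ab}\in C_a$ is secure, by Lemma \ref{L3}(a) and $F[t_b,t_b]=b$. Since $b$ does not occur when $\theta_1\in C_a$, the report $t_{ab}$ enforces $a$. This contradicts $a\in Z$. Hence $C_a=C_b$, and we call this cell $C$.

Take any profile $\theta$ with $\theta_1\notin C$ and put $c=F(\theta)$. Then $c\notin\{a,b\}$, and $t_{ac}$ and $t_{bc}$ are secure by Lemma \ref{L3}(a).
\end{proof}

Let $T,W\supseteq S$. Call a side of $(T,W)$ \emph{protected} if each of $t_{ac}$ and $t_{bc}$, when placed on that side, approves the value of $F$ against every type on the other side.

\begin{claim}\label{C2}
If one side of $(T,W)$ is protected, then every split of the other side has $S$ inside one part, and $F$ does not take the value $a$ on the other part.
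\end{claim}

\begin{proof}
Let the first side be protected and the second be split. The opposite case follows by exchanging the two arguments of $F[\cdot,\cdot]$ throughout.

Protection gives $F[t_{bc},t_a]\ne a$. By the definition of a split, $F$ can therefore take the value $a$ only on the part that contains $t_a$. By \eqref{E2}, this part contains $t_{ab}$ and $t_{ac}$. Likewise $F[t_{ac},t_b]\ne b$. So $F$ takes the value $b$ only on the part that contains $t_b$, and this part contains $t_{bc}$.

Now $F[t_{bc},t_{ab}]\in\{b,c\}$ by protection. Comparing with $[t_{bc},t_{bc}]$ in Lemma \ref{L2}(a) gives $F[t_{bc},t_{ab}]\in\{a,b\}$. Thus $F[t_{bc},t_{ab}]=b$, and $t_{ab}$ lies in the part of $t_b$. The parts of $t_a$ and $t_b$ are therefore the same.
\end{proof}

\begin{claim}\label{C3}
Both sides of $(S,S)$ are protected.
\end{claim}

\begin{proof}
The first side of $(C,\D)$ is protected by Claim \ref{C1}. By \eqref{E2} and Lemma \ref{L3}(b), its second side has a split. By Claim \ref{C2}, one part contains $S$. Take $w$ in the other part. Then $F[t_{ac},w]\ne a$, so $F[t_{ac},w]=c$. Both $t_{ac}$ and $t_{bc}$ approve $c$, and the split separates them from $w$. Hence the second side of $(C,\D)$ is protected as well. Protection passes to the smaller pair $(S,S)$.
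\end{proof}

By \eqref{E2} and Lemma \ref{L2}(b), some side of $(S,S)$ has a split. By Claims \ref{C2} and \ref{C3}, one of its parts is empty, which is impossible. Therefore $|Z|\le1$, and (ii) is proved.

\begin{claim}\label{C4}
If $\eps<1/2$, then $Z=\emptyset$.
\end{claim}

\begin{proof}
Suppose that $Z=\{a\}$. Then $F(t_a,\theta_{-1})=c\ne a$ for some $\theta_{-1}$. Take $b\notin\{a,c\}$. Agent $1$ can enforce $b$, so $t_{ab}$ is secure and $F[t_{ab},t_{ca}]\in\{a,b\}$. Comparing with $[t_{ab},t_{ab}]$ in Lemma \ref{L2}(a) gives $F[t_{ab},t_{ca}]\in\{a,c\}$. Thus $F[t_{ab},t_{ca}]=a$. A second application of Lemma \ref{L2}(a) gives $F[t_a,t_{ca}]=a$.

Finally, compare $[t_a,t_{ca}]$ with $(t_a,\theta_{-1})$. Lemma \ref{L2}(a) and \eqref{E1} give $v_{ca}(a)\ge v_{ca}(c)$, which is false.
\end{proof}

This proves (i).

For (iii), fix an outcome $a$. Agent $1$ announces her top, and it is selected if it differs from $a$. If her top is $a$, agent $2$ says whether she values $a$ at $1/2$ or more. If she does, $a$ is selected. If she does not, agent $1$ announces her second-best outcome, which is selected.

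Agent $1$ obtains her top unless it is $a$. In that case she obtains at least her second-best outcome, and no lie leads to $a$. When the true answer of agent $2$ is yes, she obtains at least $1/2$. When it is no, a lie gives her less than $1/2$. The mechanism is thus $\frac12$-OSP. The SCF is unanimous, and nobody can enforce $a$ because each of agents $1$ and $2$ can prevent it.

For (iv), note that under an anonymous SCF no agent can enforce two different outcomes in the same state. Otherwise she could enforce one while another agent enforces the other. Since $|X|\ge3$, parts (i) and (ii) give necessity.

Conversely, let $\eps\ge\max\{1/2,1-\eta\}$. Order the outcomes, and select the first one that some agent values at $\eps$ or more. This SCF is anonymous and $\eta$-unanimous. To implement it, go through the outcomes in order. For each one, ask the agents in turn whether they value it at $\eps$ or more, and stop at the first yes.\footnote{This adapts the sequential implementation of unanimity voting in \cite{bade}.} A truthful yes yields at least $\eps\ge1-\eps$, and a false yes yields less than $\eps$. So the mechanism is $\eps$-OSP.
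\end{proof}

\begin{remark}
Part (iv) does not follow from approximate strategy-proofness alone. Select the common top if there is one. Otherwise select the first outcome that everyone values at $1/2$ or more, and if there is none, select a fixed default outcome. This SCF is anonymous and unanimous. An agent who obtains less than $1/2$ is facing the default, and any other outcome she can bring about is worth less than $1/2$ to her. So no misreport gains more than $1/2$. Nevertheless, the obvious regret of this SCF is $1$.
\end{remark}

Theorem \ref{T1} concerns one state at a time. We next turn it into a utility guarantee that holds for every belief.

\begin{theorem}\label{T2}
Let $0\le\eps<1$. Let $\varphi$ be a unanimous (or just $0$-unanimous) SCF implemented by an $\eps$-OSP mechanism with first mover $1$. The following hold at every profile $\theta$.
\begin{itemize}
\item[(i)] $U_{\theta_1}(\varphi(\theta))\ge\sigma(\theta_1)-\eps$.
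\item[(ii)] The loss $1-U_{\theta_1}(\varphi(\theta))$ is at most $8\eps$. If $\eps<1/4$, it is also at most
\[
\eps+\frac{2\eps}{(1-2\sqrt\eps)^2}\;=\;3\eps+8\eps^{3/2}+O(\eps^2).
\]
\end{itemize}
In particular, the bounds in (ii) apply to $\delta(\varphi)$.
\end{theorem}

\begin{proof}
For (i), let $a$ and $b$ be the two best outcomes of $\theta_1$, and let $C$ be its cell. If some type $t\notin C$ has top $a$ or $b$, apply Lemma \ref{L3}(a) with $\theta'=[t,t]$, and we are done. We show that such a type exists.

Suppose instead that $C$ contains all types with top $a$ or $b$. Fix a state and take the test types from the proof of Theorem \ref{T1}, with $\eta=0$. At least one of $t_a$ and $t_b$ is secure. Our supposition is symmetric in $a$ and $b$, so assume that $t_a$ is. Some type outside $C$ has a top $c\notin\{a,b\}$. Hence $t_{bc}\in C$ is secure by Lemma \ref{L3}(a).

By Lemma \ref{L3}(b), the second side of $(C,\D)$ has a split. Take $w$ in the part that does not contain $t_a$. Since $F[t_a,w]=a$, the split gives $F[t_{bc},t_a]=a$. This contradicts the security of $t_{bc}$.

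For (ii), write $\theta_1=(v,p)$, $a=\tau(\theta_1)$, $f=\varphi(\theta)$ and $L=1-U_{\theta_1}(f)$. We may assume $L>0$. Put $\mu=p(f\ne a)$, so that $\mu\ge L$. From now on, let $b$ be an outcome that minimizes $p(f=b)$ over $X\setminus\{a\}$. This set has at least two elements, and one of them has value $0$. Therefore
\begin{equation}\label{E3}
p(f=b)\le\mu/2\qquad\text{and}\qquad p(f=b)\le L .
\end{equation}
In particular, there is a state $\omega$ with $f(\omega)\notin\{a,b\}$.

\begin{claim}\label{C5}
Let $s\in(0,1)$ and $\lambda\in[0,1)$. Let $q$ be the mixture that puts weight $1-\lambda$ on $p$ and weight $\lambda$ on the point mass at $\omega$. Then at least one of the following holds:
\begin{align}
L&\le\eps+\frac{2\eps}{s(1-\lambda)},\label{EA}\\
(1-s)\,q(f\notin\{a,b\})-s\,q(f=b)&\le(2-s)\eps.\label{EB}
\end{align}
\end{claim}

\begin{proof}
Let $v'$ be the valuation with $v'(a)=s$, $v'(b)=0$ and value $1$ elsewhere. For every act $g$,
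\begin{equation}\label{E4}
E^{v'}_q(g)=s+(1-s)\,q(g\notin\{a,b\})-s\,q(g=b).
\end{equation}
Let $t$ be a $\gamma$-approximation of $(\mathbf 1_{\{a,b\}},q)$ with top $a$. Let $w$ be a $\gamma$-approximation of $(v',q)$. Put $g=\varphi[t,w]$, and let $i$ be an agent given by Lemma \ref{L2}(a) for the profiles $\theta$ and $[t,w]$. There are finitely many acts and agents, so we can let $\gamma\to0$ along a sequence on which $g$ and $i$ are constant. The inequalities below are obtained in this limit.

Since $\sigma(t)\to1$, part (i) gives $q(g\notin\{a,b\})\le\eps$. Since $\varphi[t,t]=a$, Lemma \ref{L2}(a) applied to $[t,w]$ and $[t,t]$ gives $E^{v'}_q(g)\ge s-\eps$. By \eqref{E4},
\[
s\,q(g\ne a)\le\eps+q(g\notin\{a,b\})\le2\eps
\qquad\text{and}\qquad
E^{v'}_q(g)\le s+(1-s)\eps .
\]
If $i=1$, then $U_{\theta_1}(f)\ge U_{\theta_1}(g)-\eps\ge1-p(g\ne a)-\eps$. Since $q\ge(1-\lambda)p$, this gives \eqref{EA}. If $i\ne1$, then $E^{v'}_q(f)\le E^{v'}_q(g)+\eps\le s+(2-s)\eps$, which is \eqref{EB}.
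\end{proof}

First take $\lambda=0$ and $s=2/7$. Inequality \eqref{EA} reads $L\le8\eps$. By \eqref{E3}, the left side of \eqref{EB} is at least $(1/2-s)\mu=3\mu/14$, and its right side is $12\eps/7$. So \eqref{EB} also gives $L\le\mu\le8\eps$. This proves the first bound, and the second one when $\eps=0$.

Now let $0<\eps<1/4$ and suppose that the second bound fails. Then
\[
L=\eps+\frac{2\eps}{(1-\lambda_*)^2}\qquad\text{for some }\lambda_*\in(2\sqrt\eps,1).
\]
For $0<\lambda<\lambda_*$ and $s=1-\lambda$, inequality \eqref{EA} is false, so \eqref{EB} holds. We have $q(f\notin\{a,b\})\ge\lambda$, and $q(f=b)\le(1-\lambda)L$ by \eqref{E3}. Hence $\lambda^2\le(1-\lambda)^2L+(1+\lambda)\eps$. Letting $\lambda\to\lambda_*$ yields
\[
\lambda_*^2\le\eps\big((1-\lambda_*)^2+2+1+\lambda_*\big)=\eps\,(4-\lambda_*+\lambda_*^2)\le4\eps .
\]
This contradicts $\lambda_*>2\sqrt\eps$.
\end{proof}

One might expect that a tolerance of $\eps$ can cost the first mover only $\eps$, so that the factor $3$ and the term $\eps^{3/2}$ are artifacts of the proof. The following construction shows that both are needed.

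\begin{theorem}\label{T3}
Let $0<\eps\le1/100$ and $|\Omega|\ge4/\eps^2$. For every $n\ge2$ and $|X|\ge3$ there is a unanimous, $\eps$-OSP implementable SCF $\varphi$ with
\[
\delta(\varphi)\ge3\eps+\eps^{3/2}-\frac{2}{|\Omega|}.
\]
\end{theorem}

\begin{proof}
Put
\[
K=|\Omega|,\qquad\rho=2\eps+\eps^{3/2},\qquad r=\lfloor\rho K\rfloor,\qquad R=\lfloor4\eps K\rfloor .
\]
Then $\rho\le3\eps$ and $1\le r\le R\le K-r$. For $a\in X$, let $\mathcal F_a$ be the set of acts that differ from $a$ in at least $r$ and at most $R$ states.

For a type $t$ with top $a$, let $\ell(t)$ be the probability of its $r$ least likely states, and put
\[
\beta(t)=1-(1-\sigma(t))\,\ell(t).
\]
This is the maximum of $U_t$ over all acts that differ from $a$ in at least $r$ states, and it is attained in $\mathcal F_a$. Define the nonempty \emph{menu}
\[
M(t)=\{f\in\mathcal F_a: U_t(f)\ge\beta(t)-\eps\}.
\]
Let $t$ and $w$ be the types of agents $1$ and $2$. The mechanism has four steps, and the other agents never move.
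\begin{itemize}
\item[1.] Agent $1$ announces her top $a$.
\item[2.] Agent $2$ \emph{accepts} if $U_w(f)\le U_w(a)+\eps$ for all $f\in\mathcal F_a$. In that case the constant act $a$ is selected. Otherwise she \emph{objects}.
\item[3.] After an objection, agent $1$ announces her menu $M(t)$.
\item[4.] Agent $2$ announces her favourite act in this menu, and it is selected.
\end{itemize}
Agent $2$ accepts when her top is $a$, so the implemented SCF $\varphi$ is unanimous. The main point is that an objection is always nearly safe.

\begin{claim}\label{C6}
If $t$ has top $a$ and $w$ objects to $a$, then some $f\in M(t)$ satisfies $U_w(f)\ge U_w(a)-\eps$.
\end{claim}

\begin{proof}
Let $p$ and $q$ be the beliefs of $t$ and $w$. Let $b$ be the second-best outcome of $t$, and put $y=\tau(w)\ne a$, $s=U_w(a)$ and $\ell=\ell(t)$. If $\ell\le\eps$, take the act that yields $y$ in the $r$ states least likely under $p$, and $a$ elsewhere. It gives $t$ at least $1-\eps$ and gives $w$ at least $s$. So assume $\ell>\eps$. Note that $\ell\le r/K\le\rho$.

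Let $H$ consist of the $R$ states most likely under $q$. The objection implies $(1-s)\,q(H)>\eps$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{E5}
s\,(1-q(H))\le\Big(1-\sqrt{(1-s)\,q(H)}\Big)^2\le(1-\sqrt\eps)^2 .
\end{equation}
Let $A$ consist of the $\lfloor r\eps/\ell\rfloor$ states least likely under $p$. Then $|A|<r$ and $p(A)\le\eps$. Put
\[
k=r-|A|,\qquad
d=\Big\lceil\max\Big\{\frac1\ell,\ \frac{(1-\sqrt\eps)^2}{\eps}\Big\}\Big\rceil,\qquad
\zeta=\rho\Big(1-\frac\eps\ell\Big).
\]
We first check that at least $(k+1)d$ states lie outside $A\cup H$. From $\ell\le\rho$ we get $\zeta\le\rho-\eps=\eps(1+\sqrt\eps)\le2\eps$. Using this and $\ell^2\ge4\eps(\ell-\eps)$, we get
\[
\frac\zeta\ell\le\frac{\rho}{4\eps}\le\frac34\le1-\sqrt\eps
\qquad\text{and}\qquad
\zeta\,\frac{(1-\sqrt\eps)^2}{\eps}\le(1+\sqrt\eps)(1-\sqrt\eps)^2\le1-\sqrt\eps .
\]
Hence $\zeta d\le1-\sqrt\eps+2\eps$. Moreover $k+1\le K\zeta+2$ and $d\le2/\eps$. Since $4/\eps\le\eps K$ and $\sqrt\eps\ge10\eps$,
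\[
(k+1)d\le K(1-\sqrt\eps+2\eps)+\frac4\eps\le K(1-7\eps)\le K-r-R ,
\]
as required.

Take $(k+1)d$ states outside $A\cup H$ and list them in decreasing order of $p$. Cut the list into consecutive groups $G_0,\dots,G_k$ of size $d$. From each of $G_1,\dots,G_k$ take the state least likely under $q$, and let $B$ be the set of these $k$ states.\footnote{Sorting by one agent's ranking and letting the other choose within consecutive groups is a device from the study of agreeable sets; see \cite{manurangsi}.} The state taken from $G_j$ has $p$-probability at most $p(G_{j-1})/d$ and $q$-probability at most $q(G_j)/d$. Summing and using \eqref{E5},
\[
p(B)\le\frac1d\le\ell
\qquad\text{and}\qquad
s\,q(B)\le\frac{s\,(1-q(H))}{d}\le\eps .
\]
Let $f$ yield $y$ on $A$, $b$ on $B$, and $a$ elsewhere. It differs from $a$ in exactly $r$ states. Furthermore,
\[
U_t(f)\ge1-p(A)-(1-\sigma(t))\,p(B)\ge\beta(t)-\eps
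\quad\text{and}\quad
U_w(f)\ge s-s\,q(B)\ge s-\eps .\qedhere
\]
\end{proof}

\begin{claim}\label{C7}
The mechanism is $\eps$-OSP.
\end{claim}

\begin{proof}
Truthful play gives agent $1$ either her top $a$ or an act in $M(t)$, and hence at least $\beta(t)-\eps$. A false announcement $x\ne a$ in Step 1 leads to an act that yields $x$ in at least $K-R\ge r$ states. A false announcement in Step 3 leads to an act in $\mathcal F_a$. In both cases her utility is at most $\beta(t)$.

In Step 2, an accepting type of agent $2$ gains at most $\eps$ by objecting, because every objection leads to an act in $\mathcal F_a$. An objecting type obtains at least $U_w(a)-\eps$ by Claim \ref{C6}, and would obtain $U_w(a)$ by accepting. In Step 4 she takes her best available act.
\end{proof}

\begin{claim}\label{C8}
$\delta(\varphi)\ge\rho+\eps-2/K$.
\end{claim}

\begin{proof}
Every selected act yields the top of agent $1$ in at least $K-R$ states. Consider any other agent with a nearly uniform belief and a value near $0$ for that top. This shows that the supremum of her loss is at least $1-4\eps>\rho+\eps$.

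For agent $1$, let $r'$ be the largest integer strictly below $r+\eps K$. Then $r\le r'\le R$ and $r'/K>\rho+\eps-2/K>\eps$. Fix outcomes $a\ne c$, and let $f$ yield $c$ in $r'$ states and $a$ elsewhere. Let $t$ and $w$ be $\gamma$-approximations of $\mathbf 1_{\{a\}}$ and $\mathbf 1_{\{c\}}$, each paired with the uniform measure. As $\gamma\to0$,
\[
\beta(t)\to1-\frac rK,\qquad U_t(f)\to1-\frac{r'}K,\qquad U_w(f)-U_w(a)\to\frac{r'}K .
\]
So, for small $\gamma$, the act $f$ belongs to $M(t)$ and $w$ objects. The selected act is then at least as good for $w$ as $f$. If $\gamma<1/(2K)$, it must yield $c$ in at least $r'$ states. Agent $1$ therefore loses at least $r'/K-\gamma$.
\end{proof}

Claims \ref{C7} and \ref{C8} prove the theorem.
\end{proof}

Theorems \ref{T2} and \ref{T3}, with $|\Omega|\to\infty$, give the bounds on $\Delta(\eps)$ stated in the introduction.

Finally, we return to strategy-proof SCFs. Let $i\ne j$ be agents and let $\mathbb A$ be a family of events with union $\Omega$. The \emph{covering rule} $(i,j,\mathbb A)$ selects the top of $i$ on the member of $\mathbb A$ that she finds most likely, and the top of $j$ in all other states. A covering rule is unanimous and strategy-proof. It is dictatorial if and only if $\Omega\in\mathbb A$.

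\begin{theorem}\label{T4}
Let $\varphi$ be unanimous and strategy-proof. If $\varphi$ is not a covering rule, then $e(\varphi)=1$. If $\varphi$ is the covering rule $(i,j,\mathbb A)$, then
\[
e(\varphi)=1-\min_{p}\ \max_{A\in\mathbb A}\ p(A),
\]
where $p$ ranges over all probability measures on $\Omega$, and this value is attained. Consequently, a non-dictatorial, unanimous, strategy-proof and $\eps$-OSP implementable SCF exists if and only if $\eps\ge1/|\Omega|$.
\end{theorem}

\begin{proof}
Suppose that $\varphi$ is implemented by an $\eps$-OSP mechanism with $\eps<1$ and first mover $1$. Represent $\varphi$ as in the theorem of Bahel and Sprumont. The event $A_1$ assigned to agent $1$ depends only on the beliefs $p_1,\dots,p_n$.

Fix these beliefs and distinct outcomes $a,b,c$. By Lemma \ref{L1}, we can give agent $1$ a $\gamma$-approximation of $(\mathbf 1_{\{a,b\}},p_1)$ and give all other agents the top $c$, without changing any belief. Theorem \ref{T2}(i), with $\gamma\to0$, yields
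\begin{equation}\label{E6}
p_1(A_1)\ge1-\eps .
\end{equation}
In particular, if $p_1(\omega)>\eps$, then agent $1$ receives $\omega$ whatever the others believe.

\begin{claim}\label{C9}
The SCF $\varphi$ is a covering rule.
\end{claim}

\begin{proof}
By \eqref{E6}, a constant block is assigned entirely to agent $1$, and she is one of the two agents in every other block. No block is consensual, since her partner could keep a nonempty default event regardless of $p_1$. No block is $(j,1)$-dictatorial, since $j$ would receive a nonempty event that does not depend on $p_1$. Hence every non-constant block is $(1,j)$-dictatorial for some $j$. The family used in such a block does not contain the whole block, so $j$ always receives at least one state.

Suppose that two blocks have different partners $j$ and $j'$. Fix the types of all agents except $j$ and $j'$. This fixes the assignment. Let $\omega$ be assigned to $j$ and $\omega'$ to $j'$. In the profile $\theta$, let the type of $j$ approximate $\mathbf 1_{\{a\}}$ with the point mass at $\omega'$, and let the type of $j'$ approximate $\mathbf 1_{\{b\}}$ with the point mass at $\omega$. In the profile $\theta'$, let $j$ have top $b$ and $j'$ have top $a$. Both $\theta_j$ and $\theta_{j'}$ value $\varphi(\theta)$ arbitrarily close to $0$ and $\varphi(\theta')$ arbitrarily close to $1$. This contradicts Lemma \ref{L2}(a).

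So all non-constant blocks have the same partner $j$. If there are no such blocks, choose any $j\neq1$. Let $\mathbb A$ consist of all events formed as the union of the constant blocks and one member of the family of each other block. By additivity of $p_1$, the SCF is the covering rule $(1,j,\mathbb A)$.
\end{proof}

This proves the first assertion. Now let $\varphi$ be the covering rule $(i,j,\mathbb A)$, and put $\kappa=\min_p\max_{A\in\mathbb A}p(A)$.

Agent $i$ can enforce any outcome in any state, by reporting that outcome as her top and giving that state probability above $1/2$. So no other agent can enforce anything. By Theorem \ref{T1}(ii), agent $i$ is the first mover of every $\eps$-OSP implementation with $\eps<1$. Inequality \eqref{E6} and the density of injective measures then give $\eps\ge1-\kappa$.

Conversely, let $i$ announce her top and her event, and then let $j$ announce her top. Truthful play gives $i$ at least $\kappa$, and the true answer of $j$ is her best one. This mechanism is $(1-\kappa)$-OSP.

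If $\Omega\notin\mathbb A$, the uniform measure shows that $\kappa\le1-1/|\Omega|$. Equality holds when $\mathbb A$ consists of all events that omit exactly one state. This proves the last assertion.
\end{proof}

\section{Conclusion}\label{CN}
The dictatorship theorem of \cite{pp} is stable. If obvious dominance is relaxed by a small $\eps$ and unanimity is kept, the largest possible shortfall is $3\eps+\Theta(\eps^{3/2})$. For every $\eps<1$, some agent is still guaranteed the value of her second-best outcome up to $\eps$, and anonymity is impossible. Short of giving up one of the two requirements entirely, anonymity needs $\eps\ge1/2$ and a relaxation of unanimity by at least $1-\eps$.

Two quantitative questions remain. Our bounds place the coefficient of $\eps^{3/2}$ between $1$ and $8$ but do not determine it. Also, the construction in Theorem \ref{T3} uses many states, and we do not know the largest shortfall for a fixed small state space.

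\end{document}
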